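# How Many Parameters Can Be Frozen? A Variance Law for Parameter Freezing in Large-Scale VQE

Claude

*Autonomous unpublished manuscript*

## Abstract

Freezing parameters at their initial values lowers the measurement cost of the variational quantum eigensolver (VQE), but it is not known how many can be frozen before the ground state moves out of reach. We determine this number, up to polylogarithmic factors in the depth, for the hardware-efficient ansatz on a chain. Suppose that the ansatz has $N$ qubits, $L$ layers and $P=2NL$ parameters, initialized independently with variance $\sigma^2$. For $\mathrm{polylog}(L)/L\le\sigma^2\le1$ and depths up to $2^{\Omega(N)}$, the number of parameters that must stay active is $\widetilde\Theta(\sigma^2P)$. Below this number, no mask and no optimizer can move the energy density of any nearest-neighbour Hamiltonian away from its infinite-temperature value. Above it, one fixed mask reaches the ground-state energy density of every such Hamiltonian. The lower bound follows from an entropy balance for many replicas of the circuit. It also shows that random brickwork circuits of polynomial depth prepare states of approximate circuit complexity $\widetilde\Omega(NL)$, which is optimal up to logarithms.

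## 1 Introduction

VQE searches for a ground state by tuning the angles of a quantum circuit [1, 2]. Two obstacles limit its scale. Gradients vanish in deep random circuits [3], and the standard gradient estimator needs separate circuit runs for every trainable angle. Gaussian initialization with variance $O(1/L)$ addresses the first obstacle [4]. A natural response to the second is to train only some of the angles.

Peng et al. [5] combine the two ideas. Their method, TITAN, uses a neural network to select parameters that stay at their initial values throughout training. The outcome depends strongly on the initialization. In their molecular benchmarks, the predicted masks change the final energy by at most $0.018$ under Gaussian or zero initialization, and by as much as $2.5$ under uniform initialization. Their theorem concerns the size of the initial gradient and leaves the basic question open: *how many parameters can be frozen, if both the mask and the remaining angles are chosen perfectly?*

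Barren-plateau theorems do not answer this question. They describe a typical parameter vector, whereas an optimizer chooses its active angles with full knowledge of the frozen ones. It can undo earlier frozen gates and compensate in advance for later ones. Indeed, we will see that a vanishing fraction of well-placed active parameters is enough at *every* initialization.

We show that the answer is set by the total variance of the initialization. Our first contribution is a lower bound for all masks and all optimizers. With fewer than $\sigma^2P/\mathrm{polylog}(L)$ active parameters, the output is locally close to maximally mixed (Theorem 1). Our second contribution is a mask of matching size that depends on neither the Hamiltonian nor the sampled angles (Theorem 2). Finally, the lower bound has a consequence outside VQE. At polynomial depth, the complexity of a random circuit grows in proportion to its total number of gates, up to logarithms (Corollary 4).

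## 2 Background and Related Works

**Notation.** Logarithms are natural. We write $S$ for von Neumann entropy, and $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_2$ for the operator, trace and Hilbert–Schmidt norms. Global phases are ignored.

**Variational Quantum Eigensolver.** We use the hardware-efficient ansatz (HEA) with alternating CZ layers,

$$
U(\theta)=U_L\cdots U_1,\qquad U_a=W_a\bigotimes_{i=1}^N R_Y(\theta_{a,i,2})R_X(\theta_{a,i,1}).
$$

Here $R_G(\varphi)=e^{-i\varphi G/2}$, and $W_a$ applies CZ to every bond $(i,i+1)$ with $i\equiv a \pmod 2$. We take $L$ divisible by four and group the layers into *rounds* of four. The fixed gates of a round multiply to the identity. The output state is $\psi(\theta)=U(\theta)|0\rangle\langle0|U(\theta)^\dagger$.

A *chain Hamiltonian* is $H=\sum_{i<N}H_i$, where $H_i$ is traceless, acts on qubits $i,i+1$, and has $\|H_i\|\le1$. After rescaling, this includes the Heisenberg and transverse-field Ising chains. We write $E_H(\theta)=\operatorname{tr}H\psi(\theta)$ for the variational energy and $E_0(H)$ for the ground energy. The maximally mixed state has energy zero.

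**Initialization and freezing.** The initial angles $\theta_g$ are independent. They have *spread* $s\in(0,1]$ if

$$
|\mathbb E\,e^{im\theta_g}|^2\le1-s\qquad\text{for all } g \text{ and all integers } m\ne0 .
$$

Uniform angles on $[0,2\pi)$ have spread $1$. Gaussian angles of variance $\sigma^2\le1$, with arbitrary means, have spread $1-e^{-\sigma^2}\ge\sigma^2/2$. A *mask* is a set of active coordinates. Training with a mask returns a vector $\theta'$ that agrees with $\theta$ outside the mask.

**Related works.** Three lines of research are closest to ours.

*(i) Pruning and freezing.* Adaptive pruning [6, 7], stochastic freezing [8] and learned masks [5] reduce the number of trained angles in experiments. They parallel the lottery ticket hypothesis for neural networks [9]. Ref. [10] gives structural conditions under which parameters are exactly conserved, and Ref. [11] gives targets on which layerwise training fails. These works do not determine the size of the best mask.

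*(ii) Random circuits.* Unitary designs limit what can be achieved by gates appended to a random circuit [12], and the spectral gaps of Chen et al. [13] give designs of high order. We also need to control changes *inside* the circuit. We use the gap of [13] as a black box, on blocks of $O(\log L)$ qubits only. Blocks of logarithmic size also appear in shallow designs [14], and relative entropy has been applied to design convergence in [15].

*(iii) Feedback and control.* Our entropy balance is modelled on the second law with feedback [16]. The principle that small entropy increments force approximate invariance comes from random walks on groups [17]. Our mask resembles concatenated dynamical decoupling [18], and its analysis uses local norms of the kind in [19].

## 3 The Variance Law for Frozen Parameters

We first state the lower bound and then the masks that attain it. The proofs are in Appendices A and B.

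### 3.1 Limits of Parameter Freezing

**Theorem 1 (Freezing barrier).** *For every $\varepsilon\in(0,1)$ there are $c>0$ and $C\ge1$ with the following property. Let the initialization have spread $s$, and suppose that $sL\ge C\log^7L$ and $L\le2^{cN}$. Put*

$$
k=\frac{c\,sP}{\log^8L}.
$$

*Each of the following statements holds with probability at least $1-\exp(-c\,sP/\log^7L)$.*

*(a) For every $\theta'$ that differs from $\theta$ in at most $k$ coordinates, the two-qubit marginals satisfy*

$$
\sum_{i<N}\big\|\psi(\theta')_{i,i+1}-I/4\big\|_1\le\varepsilon N .
$$

*In particular, $|E_H(\theta')|\le\varepsilon N$ for all chain Hamiltonians at once.*

*(b) For any projector $\Pi$ of rank at most $2^{(1-\varepsilon)N}$ that is fixed in advance, every such $\theta'$ satisfies $\operatorname{tr}\Pi\psi(\theta')\le\varepsilon$.*

The changed coordinates and their values may depend on $\theta$ in any way. The theorem therefore covers learned masks, masks chosen during training, and optimizers of unlimited power. Part (b) applies to the low-energy subspace of an arbitrary Hamiltonian, including a molecular one.

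**Idea of the proof.** Run $t$ replicas of the trained circuit and average over the initializations for which training succeeds. The entropy of the resulting state is at most $Nt\log2$. A random rotation produces entropy of order $s$ unless the state is nearly invariant under it. An active parameter can offset only $O(\log L)$ entropy, however precisely it is tuned.

Take $t=sL/\mathrm{polylog}(L)$. Then there must be a round in which the state is nearly invariant under most local rotations, and this forces its entropy to be nearly maximal. Reaching low energy requires removing $\Omega(Nt)$ of that entropy, which takes $\Omega(Nt/\log L)$ active parameters.

### 3.2 Masks That Attain the Limit

**Theorem 2 (Universal masks).** *There is an absolute constant $C$ such that the following holds for every $\varepsilon\in(0,1)$ and all $L\ge L_0(\varepsilon)$. In (a) and (b), the initial angles are independent $\mathcal N(0,\sigma^2)$ variables. Every mask is chosen before $\theta$ is drawn.*

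*(a) There is a mask of size at most $O_\varepsilon(N)+\sigma^2P\log^CL$ with the following property. With probability at least $1-1/L$, for every chain Hamiltonian the active angles can be set so that $E_H(\theta')\le E_0(H)+\varepsilon N$.*

*(b) Let $N\le L$, and let $L'\le L$ be divisible by four. There is a mask of size at most*

$$
2NL'+O\big(N(N/\varepsilon)^{1/8}\big)+\sigma^2P\log^CL
$$

*with the following property. With probability at least $1-1/L$, every $L'$-layer HEA unitary $V$ can be realized with $\|U(\theta')-V\|\le\varepsilon$.*

*(c) There is a mask of size $O(P/\log L)$ such that, for every $\theta$ and every chain Hamiltonian, the active angles can be set so that $E_H(\theta')\le E_0(H)+O(N/\log L)$.*

Part (c) shows that a logarithmic loss in Theorem 1 is unavoidable. In (a) and (b), the frozen gates act as weak noise whose values are known. Errors of short range are cancelled often. Errors of long range are expensive to cancel, but they accumulate slowly and are cancelled rarely.

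## 4 Consequences

**Size of the best mask.** Let $K(\theta)$ be the least number of coordinates that must be changed to reach energy at most $E_0(H)+\varepsilon N$. Theorems 1(a), 2(a) and 2(c) give the following statement directly.

**Corollary 3 (Variance law).** *Fix $\varepsilon$, and let $H$ be a chain Hamiltonian with $E_0(H)<-2\varepsilon N$. Assume the hypotheses of Theorem 1 and $L\ge L_0(\varepsilon)$. With probability at least $1-2/L$,*

$$
\frac{\sigma^2}{\log^{O(1)}L}\le\frac{K(\theta)}{P}\le\sigma^2\log^{O(1)}L
\qquad\text{for }\mathcal N(0,\sigma^2)\text{ initialization with }\sigma\le1,
$$

$$
\Omega_\varepsilon\Big(\frac1{\log^8L}\Big)\le\frac{K(\theta)}{P}\le O\Big(\frac1{\log L}\Big)
\qquad\text{for uniform initialization.}
$$

**Implications for learned masks.** The variance $O(1/L)$ is used in [4, 5] to keep gradients large. It has a second role. Up to logarithms, it is the largest variance at which polylogarithmically many active parameters per qubit suffice. Moreover, in the range of Corollary 3, a learned mask can be smaller than our fixed mask by at most a factor $\mathrm{polylog}(L)$.

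**Growth of circuit complexity.** Brown and Susskind conjectured that the complexity of a random circuit grows linearly, at a rate proportional to the number of qubits [20]. Linear growth in the depth was proved for exact complexity in [21] and for approximate complexity in [13]. The designs of [13] give about $L$ gates, out of the $\Theta(NL)$ in the circuit. The ensembles of [14] recover the factor $N$ by imposing a block structure. Theorem 1 recovers it for unmodified brickwork.

**Corollary 4.** *There are constants $c,C>0$ such that the following holds for $C\le L\le2^{cN}$. Let $\psi$ be the output of the uniformly initialized HEA, or of a depth-$L$ brickwork circuit of Haar-random two-qubit gates. Except with probability $\exp(-cNL/\log^7L)$, every $N$-qubit circuit that prepares $\psi$ with fidelity at least $1/2$ has at least*

$$
\frac{c\,NL}{\log^7L\,\log(NL)}
$$

*two-qubit gates, even with all-to-all connectivity.*

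## 5 Conclusion

In a deep HEA, the fraction of parameters that must remain active equals the variance of the initialization, up to polylogarithmic factors. Across this window, the best attainable energy density falls from its infinite-temperature value to its ground-state value.

The results are asymptotic. The logarithmic exponents are not optimized, and the one in Theorem 2 is large. That theorem shows that good values of the active angles exist, but not that gradient descent finds them. We also treat only chains with independent initial angles. It remains open whether $P/\log L$ is the exact order under uniform initialization, and whether randomly placed masks must be larger than the best ones.

## Appendix A: Proofs of Theorem 1 and Corollary 4

### A.1 Tools

For positive semidefinite operators, let $D(x\|y)=\operatorname{tr}x(\log x-\log y)$. We use joint convexity of $D$, strong subadditivity, Pinsker's inequality, and the following standard facts.

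- **(E1)** $0\le S(\sum_ip_i\rho_i)-\sum_ip_iS(\rho_i)\le-\sum_ip_i\log p_i$.
- **(E2)** Pinching a state into $r$ blocks raises its entropy by an amount in $[0,\log r]$.
- **(E3)** The quantity $\|\sqrt x-\sqrt y\|_2^2$ is at most $\|x-y\|_1$, and at most $D(x\|y)-\operatorname{tr}x+\operatorname{tr}y$.
- **(E4)** If $\frac12\|\rho-\tau\|_1\le\delta$, then $|S(A|R)_\rho-S(A|R)_\tau|\le2\delta\log\dim A+2\log2$ [22].

For a unitary $V$, define $\pi(V)v=V^{\otimes t}vV^{\dagger\otimes t}$. This action is unitary in the Hilbert–Schmidt inner product.

**Gap theorem [13].** *There is $c_0>0$ such that the following holds whenever $t\le c_02^{\ell/2}$. Let $\mathcal T$ be the Haar average of $\pi(V)$ over all $\ell$-qubit unitaries. Let $\mathcal M$ be the average of $\pi(V)$ over a Haar-random gate on a uniformly random pair of these qubits. Then $1-\mathcal M\succeq c_0\ell^{-3}(1-\mathcal T)$.*

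The inequality remains true after tensoring with the identity on other systems. Theorem 1 will follow from the next statement.

**Proposition 5.** *For every $\alpha\in(0,1)$ there is $c>0$ such that the following holds. Suppose that $L\le2^{cN}$ and $t=\lfloor c\,sL/\log^7L\rfloor\ge1$. Let $\mathcal E$ be an event of probability at least $e^{-cNt}$. Let $\theta'$ be a measurable function of $\theta\in\mathcal E$ that changes at most $k=cNt/\log L$ coordinates. Then*

$$
S\big(\mathbb E[\psi(\theta')^{\otimes t}\mid\mathcal E]\big)\ge(1-\alpha)Nt\log2 .
$$

We take $c$ sufficiently small in terms of $\alpha$. Since $t\ge1$ forces $L\ge1/c$, we may assume that $L$ is large. In Sections A.2–A.5, $C$ denotes an absolute constant.

### A.2 Blocks and patches

Let $\ell$ be the least even integer with $\ell\ge(10/\alpha)\log_2(8L)$. Then $t\le L\le2^{\ell/10}$, so the gap theorem applies. Divide the chain from the left into $\lfloor N/\ell\rfloor$ blocks of $\ell$ qubits and a remainder.

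In each round, the *patch* of a block consists of:

- all rotations on the block in the first two layers;
- the CZ gates of those two layers that lie inside the block;
- the third-layer rotations on all qubits of the block except its two endpoints.

Within the round, no gate of a patch has a predecessor outside that patch. We may therefore execute the patches one after another, followed by the rest of the round. We fix this order.

Pull each rotation of a patch back through the fixed gates that precede it in the patch. The resulting generators have the following property.

> **(U)** A patch has $O(\ell)$ rotations. Every two-qubit gate on adjacent qubits of its block is a product of $O(1)$ rotations about the pulled-back generators.

To check this, let $o(i)$ and $e(i)$ be the neighbours of $i$ across its odd and even bonds. The generators include $X_i$, $Y_i$ and $X_iZ_{o(i)}$. These give every gate on an odd bond in $O(1)$ rotations. For interior $i$, the generators also include $X_iZ_{o(i)}Z_{e(i)}$. Conjugating by the CZ on the odd bond gives $X_iZ_{e(i)}$, and hence every gate on an even bond.

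### A.3 The entropy budget

Split each trained rotation into a *random step* through the angle $\theta_g$, followed by an *edit* through the angle $\theta'_g-\theta_g$. At any moment of the execution, let $\phi(\theta)$ be the current pure state, and put

$$
\rho(\theta)=\frac{\mathbf 1_{\mathcal E}(\theta)}{\Pr\mathcal E}\,\phi(\theta)^{\otimes t}.
$$

Expectations in Sections A.3 and A.4 refer to the original product distribution. For a set $I$ of coordinates, define

$$
\rho_I=\mathbb E[\rho(\theta)\mid\theta_I],\qquad S_I=-\mathbb E\operatorname{tr}\rho_I\log\rho_I .
$$

Thus $\rho:=\rho_\emptyset$ is a state and $S_\emptyset=S(\rho)$. For $J\subseteq I$,

$$
S_J-S_I=\mathbb E\,D(\rho_I\|\rho_J)\ge0. \tag{1}
$$

A unitary that depends only on $\theta_I$ leaves $S_I$ unchanged.

Let $b_g$ and $b'_g$ be the values of $S_\emptyset-S_{\{g\}}$ just before and just after the random step at $g$. With $h$ the binary entropy, put

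$$
p_g=\Pr[\theta'_g\ne\theta_g\mid\mathcal E],\qquad
\beta_g=h(p_g)+p_g\log(t+1),\qquad
B=\log\frac1{\Pr\mathcal E}+3\sum_g\beta_g .
$$

**Lemma 6.** *We have $\sum_g(b_g+b'_g)\le Nt\log2+2B$. Between any two moments, $S(\rho)$ decreases by at most $B$. Moreover, $B\le CcNt$.*

*Proof.* We first show that the edit at $g$ changes each $S_I$ by at most $\beta_g$.

Fix $\theta_I$ and normalize $\rho_I$. Its trace is not changed by the edit. Let $p$ be the probability of a nonzero edit given $\mathcal E$ and $\theta_I$. The normalized state changes from $(1-p)\omega_0+p\omega_1$ to $(1-p)\omega_0+p\omega'_1$.

On $t$ replicas, the edit is generated by $\sum_{r=1}^tG^{(r)}$, where $G$ is a Pauli operator. This sum has $t+1$ distinct eigenvalues. The states $\omega_1$ and $\omega'_1$ have the same pinching into its eigenspaces, so their entropies differ by at most $\log(t+1)$ by (E2). By (E1), the entropy of the mixture changes by at most $h(p)+p\log(t+1)$. Averaging over $\theta_I$ with weight $\operatorname{tr}\rho_I$, and using concavity of $h$, proves the claim.

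Next let $F=S_\emptyset-S_{\rm fut}$, where "fut" is the set of coordinates whose random steps have not yet occurred. Initially $F=\log(1/\Pr\mathcal E)$, and always $F\ge0$. Fixed gates preserve $F$, and an edit raises it by at most $2\beta_g$.

Consider the random step at $g$. Let $I$ be the future set after this step, and use primes for values after it. Apply joint convexity to the average over $\theta_g$. Together with (1), it gives

$$
F'=S'_\emptyset-S'_I\le S'_{\{g\}}-S'_{I\cup\{g\}}=S_{\{g\}}-S_{I\cup\{g\}}=F-b_g .
$$

Consequently,

$$
\sum_gb_g\le\log\frac1{\Pr\mathcal E}+2\sum_g\beta_g. \tag{2}
$$

The random step preserves $S_{\{g\}}$, so it changes $S(\rho)$ by exactly $b'_g-b_g$. Over any interval, $S(\rho)$ therefore falls by at most $\sum_g(b_g+\beta_g)\le B$. Also, $S(\rho)$ starts at zero and ends at most at $Nt\log2$. Hence $\sum_gb'_g\le Nt\log2+B$. With (2), this proves the first two assertions.

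Finally, $\sum_gp_g\le k$ and $h(p)\le p\log(e/p)$. Concavity gives

$$
\sum_g\beta_g\le k\log\frac{eP(t+1)}k\le k\log\frac{CL\log L}{c}\le CcNt ,
$$

where the last step uses $1/c\le L$. ∎

### A.4 Small entropy production forces large entropy

Define the *defect* of gate $g$ by $d_g=(b_g+b'_g)/s+p_g$.

**Lemma 7.** *Let $v$ be the value of $\sqrt\rho$ before the random step at $g$, and let $v''$ be its value after the edit. Then*

$$
\|v''-v\|_2\le C\sqrt{d_g},\qquad
\|\pi(R_G(\varphi))v-v\|_2\le C\sqrt{d_g}\quad\text{for every }\varphi .
$$

*Proof.* Write $\pi_\varphi=\pi(R_G(\varphi))$. Let $v'$ be the value of $\sqrt\rho$ between the random step and the edit. Let $x=\rho_{\{g\}}$ before the random step. By (1) and (E3),

$$
\mathbb E\|\sqrt x-v\|_2^2\le b_g,\qquad \mathbb E\|\pi_{\theta_g}\sqrt x-v'\|_2^2\le b'_g .
$$

It follows that

$$
\mathbb E\|\pi_{\theta_g}v-v'\|_2^2\le2(b_g+b'_g). \tag{3}
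$$

Decompose $v=\sum_{m\in\mathbb Z}v_m$ orthogonally, with $\pi_\varphi v_m=e^{im\varphi}v_m$. The left side of (3) is at least the variance of the random vector $\pi_{\theta_g}v$. This variance is

$$
\sum_m\big(1-|\mathbb Ee^{im\theta_g}|^2\big)\|v_m\|_2^2\ge s\|v-v_0\|_2^2 .
$$

Thus $\|\pi_\varphi v-v\|_2\le2\sqrt{2d_g}$ for every $\varphi$. Using (3) again gives $\|v'-v\|_2\le3\sqrt{2d_g}$. The edit changes $\rho$ by at most $2p_g$ in trace norm, so $\|v''-v'\|_2\le\sqrt{2d_g}$ by (E3). ∎

**Lemma 8.** *Let $\Delta$ be the sum of the defects in a patch. Let $A$ be the $t$ replicas of its block, and let $R$ be all other qubits of all replicas. At the start of the patch,*

$$
S(A|R)_\rho\ge\big(1-C\ell^3\sqrt\Delta\big)\,t\ell\log2-t\log(8t).
$$

*Proof.* Let $v=\sqrt\rho$ at the start of the patch. At any later moment in the patch, let $W$ be the product of its fixed gates so far. By Lemma 7 and Cauchy–Schwarz, the current value of $\sqrt\rho$ is within $C\sum_g\sqrt{d_g}\le C\sqrt{\ell\Delta}$ of $\pi(W)v$. The second bound in Lemma 7 then shows that every rotation about a pulled-back generator moves $v$ by at most $C\sqrt{\ell\Delta}$.

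By (U) and SWAP gates, a gate on any pair of qubits in the block is a product of $O(\ell)$ such rotations. It therefore moves $v$ by at most $C\ell^{3/2}\sqrt\Delta$. The quantity $\langle v,(1-\mathcal M)v\rangle$ is half the mean squared displacement under these gates. The gap theorem now gives

$$
\eta:=\|v-\mathcal Tv\|_2^2\le C\ell^6\Delta .
$$

The operator $\mathcal Tv$ is positive semidefinite and nonzero. Define the state $\tau=(\mathcal Tv)^2/\|\mathcal Tv\|_2^2$. It commutes with $V^{\otimes t}$ for every unitary $V$ on the block. Viewed as vectors, $v$ and $\mathcal Tv/\|\mathcal Tv\|_2$ purify $\rho$ and $\tau$, and their overlap is $\sqrt{1-\eta}$. Hence $\frac12\|\rho-\tau\|_1\le\sqrt\eta$.

By Schur–Weyl duality,

$$
\tau=\bigoplus_\lambda q_\lambda\,\frac{I}{u_\lambda}\otimes\tau^\lambda_{M_\lambda R}.
$$

Here $u_\lambda$ is the dimension of the irreducible representation of the unitary group, and $M_\lambda$ is the corresponding representation of the symmetric group. The hook formulas give

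$$
\frac{u_\lambda}{\dim M_\lambda}=\frac1{t!}\prod_{(i,j)\in\lambda}(2^\ell+j-i)\ge\Big(\frac{2^\ell}{2t}\Big)^t .
$$

We have $S(\tau^\lambda_{M_\lambda R})\ge S(\tau^\lambda_R)-\log\dim M_\lambda$. Applying (E1) to $\tau_R=\sum_\lambda q_\lambda\tau^\lambda_R$ therefore yields

$$
S(A|R)_\tau\ge\sum_\lambda q_\lambda\log\frac{u_\lambda}{\dim M_\lambda}\ge t\ell\log2-t\log(2t).
$$

The lemma follows from (E4). ∎

### A.5 Proof of Proposition 5

By Lemma 6, $\sum_gd_g\le CNt/s$. Some round therefore has total defect at most $CNt/(sL)\le CcN/\log^7L$. Let $\Delta_j$ be the defects of its patches. We have $\ell=O_\alpha(\log L)$ and $\ell/N=O_\alpha(c)$. By Cauchy–Schwarz, the average of $\ell^3\sqrt{\Delta_j}$ is at most

$$
C\sqrt{c\,\ell^7/\log^7L}=O_\alpha(\sqrt c).
$$

Let $A_1,A_2,\dots$ be the replicated blocks in order of execution. Let $A_{>j}$ consist of the later blocks and the remainder. At the start of the round, the chain rule gives

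$$
S(\rho)\ge\sum_jS(A_j|A_{>j}).
$$

For every $\theta$, the patches before $j$ act unitarily on other qubits. They therefore preserve the marginal on $A_jA_{>j}$. Thus the $j$-th term can be evaluated at the start of patch $j$. There, strong subadditivity lets us bound it from below by Lemma 8.

Our choice of $\ell$ gives $\log(8t)\le(\alpha/10)\ell\log2$. At the start of the round we obtain

$$
S(\rho)\ge\big(1-\alpha/10-O_\alpha(\sqrt c)\big)Nt\log2 .
$$

By Lemma 6, the rest of the circuit removes at most $CcNt$. Taking $c$ small completes the proof. ∎

### A.6 Proof of Theorem 1

Apply Proposition 5 with $\alpha=\varepsilon^2/8$. By the choice of constants in the theorem, we may assume that $t$ and $N$ are large in terms of $\varepsilon$.

Let $\mathcal E$ be the event that (a) fails, with $k$ as in the proposition. Failure is a strict inequality between continuous functions, so the changed coordinates may be given rational values. Selecting the first successful choice from a countable list makes $\theta'$ measurable. Suppose that $\Pr\mathcal E\ge e^{-cNt}$, and put $\rho=\mathbb E[\psi(\theta')^{\otimes t}\mid\mathcal E]$.

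Let $\omega_i=\psi(\theta')_{i,i+1}$. Every $\omega_i^{\otimes t}$ has a purification in $\mathrm{Sym}^t(\mathbb C^{16})$, a space of dimension at most $(t+1)^{15}$. Monotonicity of the Holevo quantity gives

$$
S\big(\mathbb E[\omega_i^{\otimes t}\mid\mathcal E]\big)\le t\,\mathbb E[S(\omega_i)\mid\mathcal E]+15\log(t+1).
$$

Apply subadditivity to $\rho$, once over the odd bonds and once over the even bonds. With Proposition 5, this gives

$$
\sum_i\mathbb E\big[D(\omega_i\|I/4)\mid\mathcal E\big]\le2\alpha N\log2+\frac{15N\log(t+1)}t<\frac{\varepsilon^2N}2 .
$$

On $\mathcal E$, however, Pinsker's inequality and Cauchy–Schwarz give $\sum_iD(\omega_i\|I/4)\ge\varepsilon^2N/2$. This contradiction shows that $\Pr\mathcal E<e^{-cNt}$.

For (b), define $\mathcal E$ and $\rho$ in the same way. The one-replica marginal of $\rho$ has weight greater than $\varepsilon$ on $\Pi$. Pinching with respect to $\Pi$ shows that its entropy is at most $\log2+(1-\varepsilon^2)N\log2$. By subadditivity, $S(\rho)$ is at most $t$ times this value. For $N>2/\varepsilon^2$, this contradicts Proposition 5 unless $\Pr\mathcal E<e^{-cNt}$.

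Substituting the value of $t$ and decreasing $c$ gives the stated bounds. ∎

### A.7 Proof of Corollary 4

The proof above uses only property (U), independence and spread of the angles, and $P=\Theta(NL)$.

For Haar brickwork, precede each gate by rotations about the 15 nontrivial Pauli strings on its bond, with independent uniform angles. This does not change the distribution of the circuit. Condition on the Haar gates and treat them as fixed. Let a patch consist of the gates inside a block in the first two layers of a round. Its pulled-back generators give all gates on odd bonds. They give all gates on an even bond up to conjugation by two odd-bond gates. Hence (U) holds.

For both ensembles, Theorem 1(b) with $s=1$ and $\varepsilon=1/4$ shows that every fixed unit vector $\chi$ satisfies

$$
\Pr\big[\langle\chi|\psi|\chi\rangle>1/4\big]\le\exp(-c'NL/\log^7L).
$$

The outputs of circuits with at most $r\le NL$ gates have a $1/10$-net of size $\exp(O(r\log(NL)))$. To construct it, list the gate positions and round each gate to precision $1/(10r)$. Fidelity $1/2$ with such an output implies fidelity greater than $1/4$ with a point of the net. A union bound finishes the proof. ∎

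## Appendix B: Proof of Theorem 2

### B.1 Active rounds and cuts

Move the CZ gates to the end of each round, where they cancel. A round becomes eight sublayers of commuting Pauli rotations. Each generator is supported on at most three consecutive qubits, and the generators are the same in every round. They include $X_i$, $Y_i$ and $X_iZ_{i\pm1}$.

Call a round *active* if all its parameters are active. With all angles zero, it is the identity. Any layer of disjoint nearest-neighbour gates can be implemented in $O(1)$ active rounds. A Pauli rotation within $r$ consecutive qubits therefore takes $O(r)$ active rounds, and an arbitrary unitary on them takes $O(r4^r)$ [23]. Operations on disjoint intervals can run in parallel.

To *cut* at a qubit, activate its $2L$ parameters and set them to zero. That qubit stays in $|0\rangle$, and the segments on its two sides evolve independently.

*Proof of Theorem 2(c).* Cut at every $r$-th qubit, where $r=\lfloor\frac14\log_2L\rfloor$. Each segment remains in a pure state, whatever the frozen angles are. Activate the last $O(r4^r)$ rounds. Use them to map each segment to a ground state of the terms of $H$ inside it. At most $2N/r$ terms touch a cut, so the energy is at most $E_0(H)+4N/r$. The mask has size at most $P/r+O(N\sqrt L\log L)=O(P/\log L)$. ∎

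### B.2 Shortening a path

For a nonidentity Pauli string $Q$, let $J(Q)$ be the smallest interval containing its support. Let $|Q|$ be the number of sites in $J(Q)$. For a traceless Hermitian operator $A=\sum_Qa_QQ$ and $\kappa\ge0$, define

$$
|A|_\kappa=\max_x\sum_{Q:\,x\in J(Q)}|a_Q|e^{\kappa|Q|}.
$$

On $n$ qubits, $\|A\|\le n|A|_0$.

A *path* for a unitary $V$ is a piecewise continuous traceless Hamiltonian $A(u)$, $0\le u\le1$, whose time evolution is $V$. Its *$\kappa$-length* is $\int|A(u)|_\kappa\,du$, and its *integral* is $\bar A=\int A(u)\,du$. Both add under concatenation.

**Lemma 9.** *Let $0<\eta\le\kappa$, and let $V$ have a path of $\kappa$-length at most $\delta\le\eta/12$. Then, for every traceless Hermitian $O$,*

$$
|VOV^\dagger-O|_{\kappa-\eta}\le(10\delta/\eta)\,|O|_\kappa . \tag{4}
$$

*Moreover, $V$ has a path of $(\kappa-\eta)$-length at most $|\bar A|_{\kappa-\eta}+10\delta^2/\eta$.*

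*Proof.* If $[Q,Q']\ne0$, then the two intervals intersect and $J(QQ')\subseteq J(Q)\cup J(Q')$. For a fixed $Q$, the weighted sum over all terms of $O$ whose intervals meet $J(Q)$ is at most $|Q|\,|O|_{\kappa'}$. Use $re^{-\gamma r}\le1/(e\gamma)$, and treat the two operators symmetrically. For $0\le\kappa'<\kappa$, this gives

$$
|i[A,O]|_{\kappa'}\le\frac{2\,|A|_\kappa|O|_\kappa}{\kappa-\kappa'} .
$$

Apply this bound $m$ times, losing $\eta/m$ each time. The $m$-th term of the Dyson series for $VOV^\dagger$ then has $(\kappa-\eta)$-norm at most

$$
\frac{\delta^m}{m!}\Big(\frac{2m}\eta\Big)^m|O|_\kappa\le\Big(\frac{2e\delta}\eta\Big)^m|O|_\kappa .
$$

Summing over $m\ge1$ proves (4).

Let $V_\lambda(u',u)$ be the evolution under $\lambda A$ from time $u$ to time $u'$. Duhamel's formula gives

$$
i\,\partial_\lambda V_\lambda(1,0)=\widetilde A(\lambda)V_\lambda(1,0),\qquad
\widetilde A(\lambda)=\int_0^1V_\lambda(1,u)A(u)V_\lambda(1,u)^\dagger\,du .
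$$

Thus $\widetilde A(\lambda)$, $0\le\lambda\le1$, is another path for $V$. By (4), $|\widetilde A(\lambda)-\bar A|_{\kappa-\eta}\le10\delta^2/\eta$. ∎

**Lemma 10.** *Let $\kappa\ge50$, and let $\delta$ be below a small absolute constant. Suppose that $V$ has a path of $\kappa$-length at most $\delta^{7/8}$. Then $\lfloor\delta^{-1/8}\rfloor$ active rounds can implement a unitary $V'$ such that $V'V$ has a path of $(\kappa-50)$-length at most $\delta^{3/2}$.*

*Proof.* Let $\bar A=\sum_Qa_QQ$ be the integral of the given path, and put $r=\lceil\log(1/\delta)/50\rceil$. Let $V'$ apply $e^{ia_QQ}$ for every $Q$ with $|Q|\le r$.

Group these strings by their Pauli pattern and by their left endpoint modulo $r$. There are at most $r4^r$ groups, and the intervals within each group are disjoint. Thus $V'$ takes $O(r^24^r)=O(8^r)=O(\delta^{-1/20})$ rounds, which is within the allowance.

The concatenated path for $V'V$ has $\kappa$-length at most $(1+r4^r)\delta^{7/8}\le8^r\delta^{7/8}$. Its integral consists of the terms of $\bar A$ with $|Q|>r$. Lemma 9 with $\eta=50$ gives a path of $(\kappa-50)$-length at most

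$$
e^{-50r}\delta^{7/8}+\tfrac15\,64^r\delta^{7/4}\le\delta^{15/8}+O(\delta^{33/20})\le\delta^{3/2}. \qquad∎
$$

### B.3 Cancelling the frozen gates

**Proposition 11.** *Let $L$ be large and $L^{-2}\le\zeta\le1$. Consider $M\le L/4$ rounds on a segment of at most $L$ qubits, with independent $\mathcal N(0,\sigma^2)$ angles. There is a set of at most $O(\zeta^{-1/8})+\sigma^2L\log^{O(1)}L$ rounds, depending only on $M,L,\sigma,\zeta$, with the following property. With probability at least $1-L^{-2}$, their angles can be chosen so that the whole circuit has a path of $1$-length at most $\zeta$.*

*Proof.* Set

$$
d=\lceil3\log\log L\rceil,\quad \kappa=2+100d,\quad \eta=\frac1{1+\log_2L},\quad \delta_0=\frac{\eta^2}{80},\quad a=48e^{3\kappa}\sigma\sqrt{\log L}.
$$

Then $a/\delta_0=\sigma\log^{O(1)}L$. If $2a>\delta_0$, the claimed bound allows every round to be active, and we set all angles to zero. Otherwise, let $m_0\ge0$ be the largest integer with $2^{m_0}\le L$ and $2a2^{m_0/2}\le\delta_0$. Maximality gives

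$$
2^{-m_0}\le2/L+8a^2/\delta_0^2. \tag{5}
$$

*The schedule.* A level-$0$ unit consists of $2^{m_0}$ frozen rounds. For $i\ge1$, put $\delta_i=\delta_{i-1}^{3/2}$ and $n_i=\lfloor\delta_{i-1}^{-1/8}\rfloor\ge2$. A level-$i$ unit consists of $n_i$ units of level $i-1$, followed by $n_i$ active rounds. For large $L$ we have $n_d\ge L$.

Reserve the last $\lceil2\zeta^{-1/8}\rceil$ rounds as active. If this covers all $M$ rounds, we are done. Otherwise, fill the earlier rounds with a prefix of a level-$d$ unit.

Each active round in the prefix can be charged to a distinct complete unit one level below it. Since $n_i\ge2$, there are at most twice as many active rounds in the prefix as complete level-$0$ units. Equation (5) gives the claimed total.

*Frozen rounds.* Within each complete or partial level-$0$ unit, consider all dyadic intervals of rounds. For each such interval of $2^m$ rounds, each qubit and each sublayer, require that the sum of the corresponding angles have absolute value at most $4\sigma\sqrt{2^m\log L}$. There are at most $8L^2$ requirements, and each fails with probability at most $2L^{-8}$. All of them hold with probability at least $1-L^{-2}$, and we assume this from now on.

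Let $V_I$ be the unitary of a dyadic interval $I$ of $2^m$ rounds. Let $T_I=\frac12\sum_{g\in I}\theta_gG_g$, where $G_g$ are the generators from Section B.1. Each site lies in the intervals of at most 24 generators of a round. Hence

$$
|T_I|_\kappa\le x_m:=a2^{m/2}\le\eta^2/160 .
$$

We claim that $Y_I=e^{iT_I}V_I$ has a path of $(\kappa-(m+1)\eta)$-length at most

$$
y_m:=160(m+1)x_m^2/\eta .
$$

Note that $y_m\le x_m$, because $(m+1)\eta\le1$.

For $m=0$, the eight sublayers followed by $e^{iT_I}$ form a path of length at most $2a$ and integral zero. Lemma 9 proves the claim.

For $m\ge1$, let $I_1,I_2$ be the two halves of $I$, and write

$$
Y_I=e^{iT_I}\,e^{-iT_{I_2}}Y_{I_2}\,e^{-iT_{I_1}}Y_{I_1}.
$$

The corresponding path has $(\kappa-m\eta)$-length at most $x_m+2x_{m-1}+2y_{m-1}\le4x_m$. Since $T_I=T_{I_1}+T_{I_2}$, its integral has norm at most $2y_{m-1}$. Lemma 9 gives a new path of length at most $2y_{m-1}+160x_m^2/\eta=y_m$. This proves the claim.

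It follows that $V_I$ has a path of $(\kappa-1)$-length at most $2x_m$. A complete level-$0$ unit therefore has length at most $\delta_0$. A partial one is a union of dyadic intervals of distinct sizes, so it has length at most $3\delta_0$.

*Corrections.* We have $n_i\delta_{i-1}\le\delta_{i-1}^{7/8}$. By Lemma 10 and induction, every complete level-$i$ unit can be given a path of $(\kappa-1-50i)$-length at most $\delta_i$. If the prefix ends during a correction, set the angles of that correction to zero.

The prefix then decomposes into at most $n_i$ complete units of level $i-1$ for each $i$, and at most one partial level-$0$ unit. Its $(1+50d)$-length is at most

$$
3\delta_0+\sum_{i\ge0}\delta_i^{7/8}=O\big((\log L)^{-7/4}\big)\le1/\log L .
$$

Finally, use the reserved rounds. Start with $\delta=1/\log L$. While $\delta>\zeta$, apply Lemma 10 and replace $\delta$ by $\delta^{3/2}$. Since $\zeta\ge L^{-2}$, there are at most $d$ applications, so the norm index stays at least $1$. The values $\delta^{-1/8}$ at least double each time, so the applications use at most $2\zeta^{-1/8}$ rounds. Set any unused reserved rounds to the identity. ∎

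### B.4 Proof of Theorem 2(a) and (b)

For (b), apply Proposition 11 to the first $L-L'$ layers with $\zeta=\varepsilon/N$. Their product is within $N\zeta=\varepsilon$ of the identity in operator norm. Activate the last $L'$ layers and give them the angles of $V$.

For (a), cut at every $L$-th qubit. This activates at most $2N$ parameters. Divide each segment into cells of $q=\lceil8/\varepsilon\rceil$ qubits, allowing the last cell to be shorter. Let $H'$ be the sum of the terms of $H$ that lie inside cells. Then

$$
\|H-H'\|\le N/q+2N/L .
$$

Reserve $O_\varepsilon(1)$ final rounds for a product $V$ of cell unitaries that maps $|0\rangle$ to a ground state of $H'$. Apply Proposition 11 to the preceding rounds of each segment, with a constant $\zeta=\zeta(\varepsilon)$. Each segment fails with probability at most $L^{-2}$. By Markov's inequality, with probability at least $1-1/L$, at most $N/L$ qubits lie in failed segments. This event does not depend on $H$.

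The operator $V^\dagger H'V$ is a sum of traceless terms on disjoint cells, so $|V^\dagger H'V|_1=O_\varepsilon(1)$. On a successful segment, apply (4) to the reversed path with $\kappa=\eta=1$. It shows that the preceding rounds change the energy by at most $O_\varepsilon(\zeta)$ per qubit. A failed segment contributes an error of at most $2$ per qubit. Altogether,

$$
E_H(\theta')\le E_0(H)+\big(2/q+6/L+O_\varepsilon(\zeta)\big)N .
$$

For small $\zeta$ and large $L$, this is at most $E_0(H)+\varepsilon N$. Each round contains $8N$ parameters, so the mask has size at most $O_\varepsilon(N)+\sigma^2P\log^{O(1)}L$. ∎
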